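# A Fibonacci Law for Sparsely Activated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse layer stores $N$ experts and adds up $s$ of them on each input. We ask how much accuracy each additional active expert buys when routing is done by Euclidean locality sensitive hashing (LSH). For constant experts and two-dimensional inputs, we find the exact answer. The optimal error on a generic smooth target is $\Theta(N^{-1+1/F_{s+2}})$, where $F_j$ is the $j$th Fibonacci number. The upper bound uses a router that does not depend on the target, and the lower bound holds even for LSH routers tuned to the target. We also find the exact exponent for every Hölder class of order $r>1$. For inputs of dimension $k\ge2$ and polynomial experts of degree $\Delta<r-1$, we show that $\Theta(\log\log N)$ active experts are necessary and sufficient to match the error of unrestricted activation. The one exception is the critical smoothness $r=k(\Delta+1)$, where a power of $\log N$ is needed.

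## 1 Introduction

Mixture of Experts (MoE) layers separate the size of a network from the cost of running it [10, 16]. The total number of experts determines the memory, and the number of active experts determines the work per input. The router need not be learned, since a fixed hash function is often enough [15].

Baykal, Dikkala, Panigrahy, Rashtchian and Wang [2] proposed a model of such layers. An input is hashed into $s$ tables, each bucket holds a polynomial of degree $\Delta$, and the $s$ retrieved values are added. Their main upper bound uses one table of constants and gives error $O(N^{-1/k})$ for Lipschitz targets of intrinsic dimension $k$. For Lipschitz targets, further tables with fixed hashes cannot improve this rate, so the parameter $s$ plays no role.

For smoother targets, the situation is different. A constant expert cannot use smoothness, but a sum of constant experts with differently shaped buckets can. *At a fixed memory budget, what is the $s$th active expert worth?*

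**Our Results.** We first settle the case of constant experts in the plane. Theorem 4.1 shows that the optimal errors with $s=2,3,4,5,6,\dots$ tables are of order
$$N^{-2/3},\quad N^{-4/5},\quad N^{-7/8},\quad N^{-12/13},\quad N^{-20/21},\ \dots$$
The lower bound applies to every individual target in an open dense subset of $C^s$, with no restriction on the stored values. Theorem 4.2 gives the exact exponent for each smoothness $r>1$, in terms of a truncated Fibonacci recurrence.

We then turn to arbitrary dimension and degree. With no limit on $s$, the optimal exponent is $\min(\Delta+1,r/k)$. Theorem 5.1 shows that, as $s$ grows, $s$ tables fall short of this exponent by $e^{-\Theta(s)}$ if $r\ne k(\Delta+1)$, and by $\Theta(1/s)$ if $r=k(\Delta+1)$. Theorem 5.2 gives the resulting $\Theta(\log\log N)$ threshold. For example, when $r>k$, a sum of $O(\log\log N)$ stored constants achieves error $O(1/N)$.

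**Related Work.** The closest results come from approximation theory. Piecewise constants on one convex partition adapted to the target achieve error $O(N^{-2/(k+1)})$, and more smoothness does not improve this in general [6, 7]. Davydov and Rabarison [8] introduced sums over overlaid convex partitions. They obtain the same order with $k$ target-independent partitions, and order $N^{-6/(2k+1)}$ with linear pieces. We use their device of cutting small cubes into thin slabs, and a single level of the construction in Appendix B is essentially theirs. Our results show that their rate $N^{-2/3}$ is optimal for two LSH tables in the plane, and that three fixed tables beat one adapted convex partition.

Sparse grids [4, 13] achieve error $N^{-1}\mathrm{polylog}\,N$ with about $(\log N)^{k-1}$ axis-parallel tables of constants, assuming bounded mixed derivatives. Like Gordon's blending methods [11], they multiply the errors of approximations taken along different coordinate axes. Our planar construction obtains such a product from arbitrarily many directions. Our lower bounds build on the classical fact that mixed directional derivatives annihilate sums of ridge functions [9].

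Sums of table lookups also appear in tile coding [1], and multiresolution hash tables appear in neural graphics [14]. In MoE theory, Boix-Adsera and Rigollet [3] separate layers with different numbers of active experts, using targets that are themselves MoE layers. He et al. [12] bound the error of Top-$K$ constant experts on Lipschitz targets. We know of no earlier work that determines the trade-offs above.

## 2 Preliminaries

Let $k\ge2$ and $\Omega=[0,1)^k$. Function norms are taken over $\Omega$, and $|\cdot|$ is the Euclidean norm. Write the smoothness as $r=n+\theta$, with $n$ an integer and $0<\theta\le1$. The class $\mathcal F^r$ consists of the functions on $[0,1]^k$ whose partial derivatives of order at most $n$ are bounded by $1$, and whose partial derivatives of order $n$ are $\theta$-Hölder with constant $1$.

Throughout, $p=\Delta+1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k,r,\Delta$.

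### 2.1 Hash-based Sparse Model

A *table* consists of a Euclidean hash [5]
$$h(x)=\big(\lfloor\langle a_1,x\rangle+b_1\rfloor,\dots,\lfloor\langle a_m,x\rangle+b_m\rfloor\big)$$
and one polynomial of degree at most $\Delta$ (an *expert*) for each level set of $h$ (a *bucket*). The vectors $a_l$ and offsets $b_l$ are arbitrary, so every choice of directions and widths is allowed. On input $x$, the table evaluates the expert of the bucket containing $x$.

A *model* is a sum of at most $s$ tables. Its *router* is its list of hashes, and its *size* is the total number of buckets that meet $\Omega$. Let $\mathsf{LSH}_{N,s}$ be the set of models of size at most $N$. We always assume $m\ge k+1$. The optimal error on $\mathcal F^r$ is
$$E(N,s)=\inf_{\text{router}}\ \sup_{f\in\mathcal F^r}\ \inf_{\text{experts}}\ \|f-g\|_\infty ,$$
where $g\in\mathsf{LSH}_{N,s}$ is the resulting model.

### 2.2 Bucket Geometry

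We describe the shape of a table by the symmetric convex body
$$K=\{y:\ |y|\le1,\ |\langle a_l,y\rangle|\le1\text{ for all }l\}.$$
Let $\mathrm{len}(K)$ be the largest norm of a vector in $K$. Let $\mathrm{wid}(K)$ be the radius of the largest centered ball in $K$.

A *transversal* of a model with bodies $K_1,\dots,K_s$ is a list of at most $s$ nonzero vectors, each of norm at most $1$, such that every $K_i$ contains one of them. Shortening the vectors preserves this property.

## 3 Examples with Few Tables

We illustrate the mechanism for $k=2$, $\Delta=0$ and a smooth target.

**One table.** Square buckets of side $N^{-1/2}$ give error $O(N^{-1/2})$.

**Two tables [8].** On a square of side $D$, the target is within $O(D^2)$ of a sum $\phi_1(x_1)+\phi_2(x_2)$ of affine functions. Tabulate each summand on strips of width $D^2$. The size is $O(D^{-3})$, so the error is $O(N^{-2/3})$.

**Three tables.** In coordinates centered on the square, write the quadratic Taylor polynomial as $\phi_1(x_1)+\phi_2(x_2)+\kappa(x_1+x_2)^2$. Tabulate the first two terms on strips of width $D^4$, which takes $O(D^{-5})$ buckets. The third term has slope only $O(D)$, so width $D^3$ suffices for it.

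With the same budget, we can therefore cut the buckets of the third table down to length $D^2$. The Taylor remainder has gradient $O(D^2)$, so it varies by $O(D^4)$ on such a bucket, and the third table can store it as well. The error is $O(D^4)=O(N^{-4/5})$.

## 4 Active Experts Follow a Fibonacci Law

In this section $k=2$ and $\Delta=0$, except in Lemma 4.4. Proofs appear in Appendix A.

Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$. Call $f\in C^s([0,1]^2)$ *nondegenerate* if $\partial_{v_1}\cdots\partial_{v_s}f\not\equiv0$ for all unit vectors $v_1,\dots,v_s$. An example is $e^{-|x|^2}$. A lower bound needs some such condition, because one table approximates $f(x)=x_1$ with error $O(1/N)$.

**Theorem 4.1.** *Fix $s\ge2$. For every $N$ there is a router, with three hash functions per table, such that every $f\in C^s([0,1]^2)$ has a model $g\in\mathsf{LSH}_{N,s}$ with this router and*
$$\|f-g\|_\infty\le C(s)\,\|f\|_{C^s}\,N^{-1+1/F_{s+2}}.$$
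*If $f$ is nondegenerate, then every $g\in\mathsf{LSH}_{N,s}$, with any router, satisfies*
$$\|f-g\|_1\ge c(f,s,m)\,N^{-1+1/F_{s+2}}.$$
*The nondegenerate functions are open and dense in $C^s([0,1]^2)$.*

The Fibonacci numbers satisfy $F_j=1+F_{j-2}+\dots+F_1$. Limited smoothness truncates this sum. For $r>1$, put $A_j=0$ for $j\le0$, and
$$A_j=1+\sum_{i=2}^{n}A_{j-i}+\theta A_{j-n-1}\quad(j\ge1),\qquad T_s=A_s+A_{s+1}.\tag{1}$$

**Theorem 4.2.** *For all $r>1$ and all $s,N\ge1$,*
$$(2^sm)^{-Cs}\,N^{-1+1/T_s}\ \le\ E(N,s)\ \le\ Cs^2\,N^{-1+1/T_s}.$$
*Moreover, some $f\in\mathcal F^r$ has $L^1$ distance at least the left side from all of $\mathsf{LSH}_{N,s}$.*

| $T_s$ | $s=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $r=2$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $r=3$ | 2 | 3 | 5 | 7 | 10 | 14 | 19 | 26 |
| $r=4$ | 2 | 3 | 5 | 8 | 12 | 18 | 27 | 40 |
| $r\ge s$ | 2 | 3 | 5 | 8 | 13 | 21 | 34 | 55 |

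The upper bounds come from subtracting one piecewise ridge function at a time, on finer and finer grids. Given scales $1\ge D_1\ge\dots\ge D_s>0$, put $D_j=1$ for $j\le0$, and define
$$\beta_{j,e}=D_{j-n+e}^{\theta}\prod_{i=0}^{n-e-1}D_{j-i}\qquad(0\le e\le n).$$
For integer $r$, this is the product of the last $r-e$ scales up to $D_j$.

**Lemma 4.3.** *Let $r>1$ and $f\in\mathcal F^r$, and let the $D_j$ be powers of $1/2$. There are unit linear forms $\ell_j$, depending only on $r$ and $j$, and functions $u_1,\dots,u_s$ such that:*

1. *On each square of the grid of side $D_j$, the function $u_j$ is a polynomial in $\ell_j(x)$, and $|\nabla u_j|\le C\beta_{j-2,1}$.*
2. *$\|f-u_1-\dots-u_s\|_\infty\le C\beta_{s,0}$.*

For a smooth target, the final error is thus $O(D_1\cdots D_s)$, and the $j$th table has to resolve a slope of only $O(D_1\cdots D_{j-2})$. Giving all tables the same size makes $D_j$ proportional to $D_1\cdots D_{j-2}$. Taking logarithms gives the Fibonacci recurrence.

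The lower bounds come from finite differences. Differences along a transversal annihilate the model at most points, but they do not annihilate a suitable target.

**Lemma 4.4.** *Let $k\ge2$ and $\Delta\ge0$, and let $\Lambda\subset[1,\infty)$ have at most $s+1$ elements. There is an $f\in\mathcal F^r$ such that, for every model $g$ with $s$ tables, every transversal $y_1,\dots,y_\nu$ of $g$, and every $\lambda\in\Lambda$,*
$$\|f-g\|_1\ge(2^sm)^{-Cs}\,\lambda^{-r}\prod_{i=1}^{\nu}\min(1,\lambda|y_i|)^{p}.$$

If every table is as long as in our construction, their long directions form a transversal that gives the desired bound. Otherwise, some table $j$ is the first to be too short, and then it and all later tables are wide. One short vector along table $j-1$ now serves all of the tables $j-1,\dots,s$. This produces the same delay of two indices as in Lemma 4.3.

## 5 Few Active Experts Suffice in Every Dimension

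Now let $k\ge2$ and $\Delta\ge0$. If $r\le p$, one table of local Taylor polynomials already gives the optimal order $N^{-r/k}$. We therefore assume $r>p$. Define
$$\rho=\frac rp,\qquad \sigma=\frac{\rho-1}{k-1},\qquad B_t=\frac{1+\sigma+\dots+\sigma^{t-1}}{k-1},\qquad \alpha_t=p\Big(1-\frac1{1+\rho B_t}\Big).$$
The exponents $\alpha_t$ increase to $\alpha_\infty=\min(p,r/k)$. Summing the geometric series gives
$$\alpha_\infty-\alpha_t=\begin{cases}\Theta(\sigma^{t})& \text{if } r<kp,\\ \Theta(1/t)&\text{if } r=kp,\\ \Theta(\sigma^{-t})&\text{if } r>kp.\end{cases}\tag{2}$$

**Theorem 5.1.** *Let $L=\binom{n+k-1}{k-1}$. Then*
$$(2^sm)^{-Cs}N^{-\alpha_s}\le E(N,s)\le Cs^{p+1}N^{-\alpha_{\lfloor s/L\rfloor}},$$
*where the upper bound assumes $s\ge L$. The lower bound also holds with $\alpha_s$ replaced by $p\,(1-(1-1/k)^s)$.*

The last statement shows that no amount of smoothness makes the exponent converge faster than exponentially in $s$. Since the dependence on $s$ is explicit, we can also let $s$ grow with $N$.

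**Theorem 5.2.** *Fix $k,r,\Delta,m$ with $r>p$, and let $N$ be large. For every $s$, we have $E(N,s)\ge cN^{-\alpha_\infty}$. In addition:*

1. *Suppose $r\neq kp$. If $s\ge C\log\log N$, then $E(N,s)\le CN^{-\alpha_\infty}$. If $s\le c\log\log N$, then $E(N,s)\ge N^{-\alpha_\infty}e^{\sqrt{\log N}}$.*
2. *Suppose $r=kp$. To reach error $N^{-\alpha_\infty}(\log N)^{O(1)}$, it suffices to use $O(\log N)$ tables, and $\Omega((\log N)^{1/3})$ tables are necessary.*
3. *Suppose $k=2$, $\Delta=0$ and $r>2$. The least $s$ with $E(N,s)\le(\log N)/N$ is $(1+o(1))\log\log N/\log\varphi_r$, where $\varphi_r>1$ solves $\sum_{i=2}^n\varphi^{-i}+\theta\varphi^{-n-1}=1$.*

As $r\to\infty$, the base $\varphi_r$ increases to the golden ratio. Both theorems are proved in Appendix B.

## 6 Discussion

**Buckets must be elongated.** Fix $s$ and $m$, and suppose that every table has a bounded ratio $\mathrm{len}/\mathrm{wid}$. This holds with high constant probability when each table uses $m\ge k$ Gaussian directions with one common width, as in [2]. By Lemma A.1, a single vector of length $\Omega(N^{-1/k})$ is then a transversal. Lemma 4.4 gives error $\Omega(N^{-p/k})$, which is the one-table rate.

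**Unknown subspaces.** Suppose the inputs lie in $V\cap[-1,1]^d$ for an unknown $k$-dimensional subspace $V$, and the target is $C^r$ on $\mathbb R^d$. A Gaussian $k\times d$ matrix $G$ is almost surely injective on $V$, so the target is a $C^r$ function of $Gx$. We can apply our hashes to a rescaled $Gx$. The upper bounds keep their exponents, with constants that also depend on $d$, $G$ and $V$. Routing takes $O(dk+sk)$ arithmetic operations.

**Limitations.** Our exponents are exact only for $k=2$ and $\Delta=0$. In the other cases, the two bounds of Theorem 5.1 differ by a factor $L$ in the number of tables. The lower bounds concern Euclidean hashing and do not extend as stated to arbitrary adapted partitions, which do better for $s=1$ [6]. Our results concern approximation, and we do not study training.

## 7 Conclusion

We determined the trade-off between active and total experts for LSH-routed constants in the plane. We also showed that, away from one critical smoothness, $\Theta(\log\log N)$ active experts are necessary and sufficient to match unrestricted activation in every dimension.

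It remains open to find the exact exponents for $k\ge3$ and for linear experts in the plane. It would also be interesting to know whether routers whose slab directions vary across the domain obey a different recurrence.

## A Proofs of the Planar Upper and Lower Bounds

Both bounds use the same scales. For a real number $P\ge1$, put
$$M=P^{1/T_s},\qquad D_j=M^{-A_j},\qquad w_j=\frac1{PD_j}.\tag{3}$$
Induction on (1) shows that $A_j$ is nondecreasing. Hence $D_j$ is nonincreasing, and $2A_j\le T_s$ for $j\le s$. Equation (1) also gives
$$\beta_{j-2,1}=M^{1-A_j},\qquad \beta_{s,0}=D_s\beta_{s-1,1}=M^{1-T_s}.$$
Therefore, for $1\le j\le s$,
$$w_j\le D_j,\qquad w_j\,\beta_{j-2,1}=\beta_{s,0}=M/P=P^{-1+1/T_s}.\tag{4}$$
If $r\ge s$, then for $j\le s+1$ equation (1) reads $A_j=1+A_{j-2}+\dots+A_1$. In that case $A_j=F_j$ for these $j$, and $T_s=F_{s+2}$.

### A.1 Proof of the Upper Bounds

**Proof of the upper bounds in Theorems 4.1 and 4.2.** Theorem 4.1 is the case $r=s$, so we consider Theorem 4.2. If $N<14s$, take $g=0$. Otherwise, use (3) with $P=N/(14s)$. Round each $D_j$ down to a power $\tilde D_j$ of $1/2$. This keeps the scales ordered and can only decrease each $\beta_{j,e}$.

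Apply Lemma 4.3 with the rounded scales, and give table $j$ the hash
$$h_j(x)=\big(\lfloor x_1/\tilde D_j\rfloor,\ \lfloor x_2/\tilde D_j\rfloor,\ \lfloor \ell_j(x)/w_j\rfloor\big).$$
This hash does not depend on $f$. Since $w_j\le D_j$, the number of its buckets is at most
$$4D_j^{-2}\big(\sqrt2D_j/w_j+2\big)\le 14/(D_jw_j)=14P.$$
So the total size is at most $N$.

In each bucket, store the value of $u_j$ at one point of the bucket. On a grid square $Q$ we have $u_j=\phi\circ\ell_j$, with $|\phi'|\le C\beta_{j-2,1}$ on the interval $\ell_j(Q)$. Thus table $j$ differs from $u_j$ by at most $Cw_j\beta_{j-2,1}$. By (4), the total error is at most
$$C(s+1)P^{-1+1/T_s}\le Cs^2N^{-1+1/T_s}.\qquad\blacksquare$$

**Proof of Lemma 4.3.** For $j\in\mathbb Z$, let
$$v_j=\Big(\cos\frac{\pi j}{n+1},\ \sin\frac{\pi j}{n+1}\Big),\qquad \ell_j(x)=\det(v_j,x),$$
and write $\partial_j$ for the derivative along $v_j$. We have $\ell_j(v_j)=0$, and $\ell_j(v_{j+i})\ge\sin\frac\pi{n+1}$ for $1\le i\le n$. Hence every differentiable $G$ satisfies
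$$|\nabla G|\le C\big(|\partial_jG|+|\partial_{j+i}G|\big)\qquad(1\le i\le n).\tag{5}$$

Let $\mathcal L_{j,e}=\partial_{j+1}\partial_{j+2}\cdots\partial_{j+e}$, where $\mathcal L_{j,0}$ is the identity. Put $R_0=f$ and $R_j=R_{j-1}-u_j$. On a half-open grid square of side $D_j$ with center $z$, define
$$u_j(x)=\sum_{e=0}^n\frac{(\mathcal L_{j,e}R_{j-1})(z)}{e!\,\prod_{i=1}^e\ell_j(v_{j+i})}\ \ell_j(x-z)^e .$$
The grids are nested, so on this square both $R_{j-1}$ and $R_j$ equal $f$ minus a polynomial of degree at most $n$. All derivatives below are taken within squares. By construction,
$$\partial_ju_j=0,\qquad(\mathcal L_{j,e}R_j)(z)=0\quad(0\le e\le n).\tag{6}$$

We claim that there are constants $C_e$, depending only on $r$, such that
$$|\mathcal L_{j,e}R_j|\le C_e\,\beta_{j,e}\qquad(0\le j\le s,\ 0\le e\le n).\tag{7}$$
For $j=0$ this holds because $\beta_{0,e}=1$. For $j\ge1$ we use downward induction on $e$.

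When $e=n$, equation (6) gives $\mathcal L_{j,n}R_j(x)=\mathcal L_{j,n}f(x)-\mathcal L_{j,n}f(z)$. This is at most $CD_j^\theta=C\beta_{j,n}$ in absolute value.

Now let $e<n$, and put $G=\mathcal L_{j,e}R_j$. Since $\partial_ju_j=0$,
$$\partial_jG=\mathcal L_{j-1,e+1}R_{j-1},\qquad\partial_{j+e+1}G=\mathcal L_{j,e+1}R_j.$$
Apply (5) with $i=e+1$. The induction hypothesis and the inequality $\beta_{j,e+1}\le\beta_{j-1,e+1}$ give
$$|\nabla G|\le C\,C_{e+1}\,\beta_{j-1,e+1}.\tag{8}$$
We have $G(z)=0$ and $D_j\beta_{j-1,e+1}=\beta_{j,e}$, so (7) follows. The induction has only $n$ steps, so the constants do not depend on $s$.

Part 2 of the lemma is (7) with $j=s$ and $e=0$. Next, (8) with $e=0$ gives $|\nabla R_j|\le C\beta_{j-1,1}$, and this also holds for $j=0$. Therefore $|\nabla u_j|\le|\nabla R_{j-1}|+|\nabla R_j|\le C\beta_{j-2,1}$, which proves part 1. $\blacksquare$

### A.2 Finite Difference Tests

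This subsection applies to every $k$ and $\Delta$.

**Lemma A.1.** *If at most $N$ buckets of a table meet $\Omega$, then*
$$\mathrm{wid}(K)\,\mathrm{len}(K)^{k-1}\ge\frac1{(2\sqrt k)^kN}.$$

*Proof.* Two points of $\Omega$ in the same bucket differ by a vector in $\sqrt k\,K$. Hence $1\le Nk^{k/2}\,\mathrm{vol}(K)$. Taking a supporting hyperplane at a boundary point nearest the origin, and using symmetry, we see that $K$ lies in a slab of thickness $2\,\mathrm{wid}(K)$. It also lies in the ball of radius $\mathrm{len}(K)$. So $\mathrm{vol}(K)\le2^k\,\mathrm{wid}(K)\,\mathrm{len}(K)^{k-1}$. $\blacksquare$

Write $\delta_yG(x)=G(x+y)-G(x)$. For a transversal $y_1,\dots,y_\nu$ of a model $g$, and for $0<\eta\le1/p$, let
$$\mathcal D=\delta_{\eta y_1}^p\cdots\delta_{\eta y_\nu}^p.$$
This is a linear combination of translations by vectors of norm at most $sp\eta$. The absolute values of its coefficients sum to at most $2^{ps}$.

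**Lemma A.2.** *We have $\mathcal Dg=0$ on $\Omega\setminus Z$, where $\mathrm{vol}(Z)\le8\sqrt k\,smp\,(p+1)^s\,\eta$.*

*Proof.* Fix a table, and let $y$ be a transversal vector in its body. A hash coordinate $\lfloor\langle a,\cdot\rangle+b\rfloor$ with $a\neq0$ is constant on the segment $[x,x+p\eta y]$ unless $\langle a,x\rangle+b$ is within $\tau=p\eta\min(1,|a|)$ of an integer.

To bound the volume of such $x$, vary the coordinate of $x$ in which $a$ has its largest entry, and fix the others. Then $\langle a,x\rangle+b$ covers an interval of length $\|a\|_\infty\ge|a|/\sqrt k$. At most $\|a\|_\infty+3$ integers lie within $\tau\le1$ of this interval. So the exceptional $x\in\Omega$ have volume at most
$$2\tau\,(\|a\|_\infty+3)/\|a\|_\infty\le8\sqrt k\,p\eta.$$
This bound does not depend on $b$, so it also holds after any translation of $x$.

If the segment stays in one bucket, then $\delta_{\eta y}^p$ annihilates the table at $x$, because the expert has degree less than $p$. The other factors of $\mathcal D$ involve at most $(p+1)^s$ translations. A union bound over tables, hash coordinates and translations finishes the proof. $\blacksquare$

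Consequently, if a set $S$ stays inside $\Omega$ under all the translations in $\mathcal D$, then
$$2^{ps}\,\|f-g\|_1\ge\int_{S\setminus Z}|\mathcal Df|.\tag{9}$$

**Proof of Lemma 4.4.** Rounding the elements of $\Lambda$ up to integers loses at most a factor $2^r$, so assume that they are integers. Let $U=sk$ and $\zeta_u=(1,u,\dots,u^{k-1})$. Define
$$f(x)=\kappa\sum_{\lambda\in\Lambda}\sum_{u=1}^U\lambda^{-r}\cos\big(4\pi\lambda\langle\zeta_u,x\rangle\big).$$
Each summand has Hölder norm at most $C|\zeta_u|^r$, so $f\in\mathcal F^r$ for a suitable $\kappa=(2s)^{-C}$.

Now fix $g$, a transversal, and $\lambda\in\Lambda$. Shorten each $y_i$ to length $\min(|y_i|,1/\lambda)$. This does not change the claimed bound.

For a unit vector $v$, the polynomial $u\mapsto\langle\zeta_u,v\rangle$ has coefficient vector $v$. Lagrange interpolation at any $k$ distinct integers in $[1,U]$ shows that its absolute value at one of them is at least $\gamma=k^{-1}(2U)^{1-k}$. So it is below $\gamma$ for at most $k-1$ values of $u$. Since $U>s(k-1)$, there is a $u_0$ with
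$$|\langle\zeta_{u_0},y_i\rangle|\ge\gamma|y_i|\quad\text{for all }i.$$

Let $J=2(s+1)U$ and $S=[1/4,3/4)^k$. Take $\eta=2^{-C's}/m$, where $C'=C'(k,\Delta)$ is large enough that
$$sp\eta\le1/4,\qquad4\pi\eta|\zeta_U|\le1,\qquad\mathrm{vol}(Z)\le2^{-k-1}/J.$$
The function $\mathcal Df$ is a combination of at most $J$ exponentials. Their frequencies are distinct elements of $4\pi\mathbb Z^k$, so they are orthogonal on $S$. Let $\Gamma$ be the largest modulus of a coefficient. Then $\int_S|\mathcal Df|\ge2^{-k}\Gamma$ and $|\mathcal Df|\le J\Gamma$. Hence the right side of (9) is at least $2^{-k-1}\Gamma$.

Finally, consider the frequency $4\pi\lambda\zeta_{u_0}$. Using $2|\sin(t/2)|\ge|t|/2$ for $|t|\le1$, we get
$$\Gamma\ge\frac\kappa2\,\lambda^{-r}\prod_{i=1}^\nu\big(2\pi\gamma\eta\,\lambda|y_i|\big)^p.$$
Substituting the values of $\kappa$, $\gamma$ and $\eta$ proves the lemma. $\blacksquare$

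### A.3 Proof of the Lower Bounds

Let $k=2$, $\Delta=0$ and $g\in\mathsf{LSH}_{N,s}$. Add trivial tables if needed, so that there are exactly $s$, each with at most $N$ buckets. Order them by decreasing length, and use (3) with $P=8N$. Lemma A.1 gives $\mathrm{wid}(K_i)\,\mathrm{len}(K_i)\ge1/P$. There are two cases.

*Case 1: $\mathrm{len}(K_j)\ge D_j$ for all $j$.* Then $g$ has a transversal with lengths $D_1,\dots,D_s$.

*Case 2: $j$ is the first index with $\mathrm{len}(K_j)<D_j$.* For $i\ge j$ we have $\mathrm{wid}(K_i)>w_j$, so $K_i$ contains every vector of length $w_j$. If $j\ge2$, we can choose such a vector inside $K_{j-1}$, because
$$w_j\le D_j\le D_{j-1}\le\mathrm{len}(K_{j-1}).$$
Thus $g$ has a transversal with lengths $D_1,\dots,D_{j-2},w_j$. For $j\le2$, this list consists of $w_j$ alone.

**Proof of the lower bound in Theorem 4.2.** Take $f$ from Lemma 4.4 with $\Lambda=\{1/D_0,\dots,1/D_s\}$. It does not depend on $g$. In Case 1, choose $\lambda=1/D_{s-n}$, which gives
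$$\lambda^{-r}\prod_i\min(1,\lambda|y_i|)=\beta_{s,0}.$$
In Case 2, choose $\lambda=1/D_{j-n-1}$, and the same expression equals $w_j\beta_{j-2,1}$. By (4), both values equal $(8N)^{-1+1/T_s}$. $\blacksquare$

**Proof of the remaining claims in Theorem 4.1.** Take $r=s$. Then in either case the product of the transversal lengths is $\beta_{s,0}$ or $w_j\beta_{j-2,1}$, and so it equals $(8N)^{-1+1/F_{s+2}}$. It suffices to show that
$$\|f-g\|_1\ge c(f,s,m)\prod_i|y_i|$$
for every transversal.

By nondegeneracy, $\partial_{v_1}\cdots\partial_{v_\nu}f\not\equiv0$ for every $\nu\le s$ and all unit vectors $v_i$. These derivatives form a compact, equicontinuous family. Hence there are $c_0,b>0$ such that each of them has constant sign and modulus at least $c_0$ on some square of side $2b$ inside $\Omega$.

Take this square for the directions $y_i/|y_i|$, and let $S$ be the concentric square of side $b$. Choose $\eta=\eta(b,s,m)$ so that $s\eta<b/2$ and $\mathrm{vol}(Z)\le b^2/2$. Writing $\mathcal Df$ as an iterated integral of the mixed derivative gives $|\mathcal Df|\ge c_0\eta^\nu\prod_i|y_i|$ on $S$. The claim now follows from (9).

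Nondegeneracy is an open condition, because the set of directions is compact. For density, let $q$ be a polynomial, and take an integer $J\ge s$ with $2J>\deg q$. Put $z=x_1+\mathrm ix_2$. The derivatives $\partial_z^e\partial_{\bar z}^{s-e}(z^J\bar z^J)$ for $0\le e\le s$ are linearly independent. So $q+t|x|^{2J}$ is nondegenerate for every $t\ne0$. Since polynomials are dense in $C^s([0,1]^2)$, we are done. $\blacksquare$

## B Higher Dimensions and Polynomial Experts

### B.1 A Multilevel Construction

**Lemma B.1.** *Let $r>p$, let $1=H_0\ge H_1\ge\dots\ge H_t>0$, and let $W_1,\dots,W_t>0$. There is a router with $Lt$ tables and $k+1$ hash functions per table whose size and uniform error on $\mathcal F^r$ are at most*
$$C\sum_{j=1}^t\big(H_j^{1-k}W_j^{-1}+H_j^{-k}\big)\qquad\text{and}\qquad CH_t^r+C\sum_{j=1}^t\big(H_{j-1}^{\rho-1}W_j\big)^p.$$

*Proof.* At the cost of constant factors, assume that the $H_j$ are powers of $1/2$. By polarization, there are unit linear forms $\ell_1,\dots,\ell_L$ whose $n$th powers form a basis of the homogeneous polynomials of degree $n$. Differentiating shows that their $e$th powers span the homogeneous polynomials of degree $e$, for each $e\le n$.

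Let $f_0=0$. For $j\ge1$, let $f_j$ equal, on each grid cube of side $H_j$, the degree $n$ Taylor polynomial of $f$ at the center of the cube. Then $\|f-f_t\|_\infty\le CH_t^r$.

On a cube of side $H_j$ with center $z$, the increment $f_j-f_{j-1}$ is a polynomial. Its derivatives of order $e\le n$ at $z$ equal those of $f-f_{j-1}$, so they are at most $CH_{j-1}^{r-e}$ in absolute value. Hence
$$f_j-f_{j-1}=\sum_{i=1}^L\phi_i(\ell_i(x-z)),$$
where the degree $e$ coefficient of $\phi_i$ is $O(H_{j-1}^{r-e})$. In particular, $|\phi_i^{(p)}|\le CH_{j-1}^{r-p}$ on the relevant interval.

Table $(j,i)$ uses the hash
$$\big(\lfloor x_1/H_j\rfloor,\dots,\lfloor x_k/H_j\rfloor,\lfloor\ell_i(x)/W_j\rfloor\big),$$
which has at most $H_j^{-k}(\sqrt kH_j/W_j+2)$ buckets. In each bucket, store the degree $\Delta$ Taylor polynomial of $\phi_i(\ell_i(x-z))$ at a point of that bucket. Its error is at most $CH_{j-1}^{r-p}W_j^p$. Summing over $i$ and $j$ proves the lemma. $\blacksquare$

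### B.2 Proof of Theorem 5.1

Put $B_0=0$. For $P\ge1$ and $t\ge1$, define
$$M=P^{1/(1+\rho B_t)},\qquad H_j=M^{-B_j},\qquad W_j=1/(PH_j^{k-1}).$$
We have $(k-1)B_j=1+(\rho-1)B_{j-1}$, and hence $kB_j\le1+\rho B_t$ for $j\le t$. It follows that
$$W_j\le H_j,\qquad H_t^r=\big(H_{j-1}^{\rho-1}W_j\big)^p=(M/P)^p=P^{-\alpha_t}.\tag{10}$$

**Upper bound.** Take $t=\lfloor s/L\rfloor$. By (10), Lemma B.1 gives size at most $C_0tP$ and error at most $CtP^{-\alpha_t}$. Set $P=N/(C_0t)$. If this is less than $1$, take $g=0$ instead.

**Lower bound.** Take $t=s$, $P=(2\sqrt k)^kN$ and $\Lambda=\{1/H_0,\dots,1/H_s\}$. Order the tables by decreasing length.

If $\mathrm{len}(K_j)\ge H_j$ for all $j$, there is a transversal whose vectors all have length $H_s$. Lemma 4.4 with $\lambda=1/H_s$ gives the lower bound $(2^sm)^{-Cs}H_s^r$.

Otherwise, let $j$ be the first index with $\mathrm{len}(K_j)<H_j$. By Lemma A.1, every $K_i$ with $i\ge j$ contains the ball of radius $W_j$. So there is a transversal with $j-1$ vectors of length $H_{j-1}$ and one of length $W_j$. Lemma 4.4 with $\lambda=1/H_{j-1}$ gives the lower bound $(2^sm)^{-Cs}H_{j-1}^{r-p}W_j^p$. In both cases, (10) yields the claim.

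**The bound independent of smoothness.** Keep the same $P$. Put $G_j=(k/(k-1))^j$, and redefine
$$M=P^{1/G_s},\qquad H_j=M^{G_{j-1}-G_j},\qquad W_j=\frac1{PH_j^{k-1}}=\frac{M^{G_{j-1}}}{P}\le1.$$
The same two cases give a transversal with lengths $H_1,\dots,H_s$, or one with lengths $H_1,\dots,H_{j-1},W_j$. In either case, the product of the lengths is $M/P=P^{-1+(1-1/k)^s}$. Apply Lemma 4.4 with $\Lambda=\{1\}$. $\blacksquare$

### B.3 Proof of Theorem 5.2

**The bound for all $s$.** For a fixed router, the models form a linear space of dimension $J\le CN$ on $\Omega$. Choose $J+1$ points $x_i$ at mutual distance at least $cN^{-1/k}$. Some nontrivial relation $\sum_ic_ig(x_i)=0$ holds for all these models. A sum of disjoint bumps gives an $f\in\mathcal F^r$ with $f(x_i)=c\,\mathrm{sign}(c_i)N^{-r/k}$. The relation then forces $\|f-g\|_\infty\ge cN^{-r/k}$.

Next, restrict a model to a unit segment parallel to the $x_1$ axis. The buckets are convex, so their endpoints cut the segment into at most $2N+1$ intervals. On the longest interval, $g$ is a polynomial of degree less than $p$. Taking a $p$th difference there shows that $g$ misses $cx_1^p\in\mathcal F^r$ by $\Omega(N^{-p})$. Together, these two bounds give $E(N,s)\ge cN^{-\alpha_\infty}$.

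**Part 1, upper bound.** For small $\epsilon$, we use Lemma B.1 with $t=O(\log\log(1/\epsilon))$ to get error $O(\epsilon^p)$ and size $O(\epsilon^{-\max(1,k/\rho)})$. Choosing $\epsilon$ to make this size bound equal to $N$ then proves the claim.

Suppose first that $\rho>k$. Put $\mu=\rho/k$ and $H_j=2^{1-\mu^j}$, and let $t$ be the first index with $H_t^\rho\le\epsilon$. Take $W_j=2^{-j}\epsilon H_{j-1}^{1-\rho}$, so that the error is $O(\epsilon^p)$. Since $H_j^k=\Theta(H_{j-1}^\rho)$,
$$H_j^{1-k}W_j^{-1}\le C\epsilon^{-1}\,2^{\,j-(\mu-1)\mu^{j-1}}.$$
These terms sum to $O(1/\epsilon)$. Also, $\sum_jH_j^{-k}\le CH_t^{-k}\le CH_{t-1}^{-\rho}\le C/\epsilon$.

Now suppose that $\rho<k$. Put $\mu=k/\rho$ and $H=\epsilon^{1/\rho}$, and let $t$ be the first index with $H2^{\mu^t-1}\ge1$. Set $H_0=1$. For $1\le j\le t$, write $i=t-j$ and take
$$H_j=H2^{\mu^i-1},\qquad W_j=2^{-i}\epsilon H_{j-1}^{1-\rho}.$$
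The error is again $O(\epsilon^p)$. Since $H_{j-1}\le H2^{\mu^{i+1}-1}$,
$$H_j^{1-k}W_j^{-1}\le CH^{-k}\,2^{\,i-(\mu-1)\mu^i}.$$
These terms, and also the terms $H_j^{-k}$, sum to $O(H^{-k})=O(\epsilon^{-k/\rho})$.

**Part 1, lower bound.** For fixed $m$, Theorem 5.1 gives
$$\log\big(N^{\alpha_\infty}E(N,s)\big)\ge(\alpha_\infty-\alpha_s)\log N-O(s^2).\tag{11}$$
Let $s\le c\log\log N$ with $c$ small. By (2), the first term on the right is $\Omega((\log N)^{3/4})$. So the right side exceeds $\sqrt{\log N}$ for large $N$.

**Part 2.** Sufficiency follows from (2) and Theorem 5.1 with $s=L\lceil\log N\rceil$. For necessity, (2) and (11) require $c(\log N)/s\le O(s^2+\log\log N)$. Hence $s=\Omega((\log N)^{1/3})$.

**Part 3.** The coefficients in the recurrence (1) are nonnegative and sum to $r-1$. So $A_j+1/(r-2)$ satisfies the same recurrence without its constant term, and it has positive initial values. Comparing it by induction with multiples of $\varphi_r^j$ gives $T_s=\Theta(\varphi_r^s)$.

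For $s=\lceil\log\log N/\log\varphi_r\rceil$, Theorem 4.2 gives $E(N,s)=O(s^2/N)$, which is at most $(\log N)/N$ for large $N$. Conversely, fix $\epsilon>0$ and let $s\le(1-\epsilon)\log\log N/\log\varphi_r$. Then Theorem 4.2 gives
$$\log\big(N\,E(N,s)\big)\ge c(\log N)^\epsilon-O\big((\log\log N)^2\big),$$
which exceeds $\log\log N$ for large $N$. $\blacksquare$
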